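# Choosing the Noise in Diffusion Samplers: A Sharp Threshold from Random XORSAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masked diffusions with local denoisers generate solutions of random $k$-XORSAT up to a constraint density of about $e/k$. A variable ordering computed from the formula raises this to about $(\log k)/k$. We ask how much of this gain can be obtained from the noise process alone, without looking at the formula. Among all processes that corrupt the coordinates independently, we prove that: (i) the best threshold is $(1+o_k(1))\sqrt{2e\log k}/k$, and bit flips with heavy-tailed flip probabilities approach it; (ii) masking has the lowest threshold, for every $k\ge3$; (iii) Gaussian noise is strictly better than masking for every $k\ge3$, but its threshold is at most $8/k$.

## 1 Introduction

Bhatt, Gupta, Kolossov and Montanari [BGKM26] use random constraint satisfaction problems to compare diffusion samplers. On random $k$-XORSAT they improve on masked diffusions in two ways. Replacing masks by Gaussian noise moves the threshold from $\alpha_{\rm mask}(k)$ to a value $\alpha_{\rm diff}(k)$, which they estimate numerically. Unmasking in reversed leaf-removal order reaches the dynamical threshold $\alpha_{\rm d}(k)$.

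The second method needs a global computation on the instance, while the first uses no knowledge of it. This raises a design question: *what is the best noise process that ignores the instance, and how close to $\alpha_{\rm d}(k)$ does it get?* We call a noise process successful if local denoisers can make the gap between the evidence lower bound (ELBO) and the true log-likelihood negligible per variable. Our findings are as follows.

*1. The best noise reaches $\sqrt{2e\log k}/k$.* We prove matching upper and lower bounds for large $k$. Up to a constant, this is the geometric mean of $\alpha_{\rm mask}(k)$ and $\alpha_{\rm d}(k)$.

*2. Masking is the worst noise.* Below $\alpha_{\rm mask}(k)$ every noise succeeds. We also prove $\alpha_{\rm diff}(k)>\alpha_{\rm mask}(k)$ for all $k\ge3$, which [BGKM26] observed numerically for $k\le10$.

*3. A discrete diffusion beats Gaussian diffusions by an unbounded factor.* Gaussian noise fails above $8/k$, even with random coordinate weights. The noise in the first finding only flips bits.

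The threshold picture for masking goes back to [MRS07, RS09]. For XORSAT, [CCK+25] proves that belief propagation (BP) guided decimation finds a solution with positive probability below $\alpha_{\rm mask}(k)$ and fails above it. Huang, Li and Montanari [HLM26a] characterize the success of local masked diffusions for a class of pairwise models by a tree reconstruction problem, and [HLM26b] locates the threshold for the antiferromagnetic Potts model. These results concern masking only.

General observation processes were proposed for sampling in [Mon23]. Masking and Gaussian noise are compared by physics methods in [GDKZ24], and [HMP24] gives a barrier for a class of Gaussian schemes on spherical spin glasses. The separations between noises in [CW26] concern the number of parallel steps. Uniqueness of BP fixed points under general side information is known for pairwise Ising models [YP22]. We know of no earlier result that optimizes the sampling threshold of a random constraint satisfaction problem over all coordinatewise noises.

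## 2 Setting and background

A random $k$-XORSAT formula $G$ has variables $\boldsymbol x\in\{\pm1\}^N$ and $M=\lfloor\alpha N\rfloor$ independent constraints. Each sets the product of $k$ random distinct variables equal to a random sign. Let $Z_G$ be the number of solutions and $\mu_G$ the uniform measure on them. We write $d=k\alpha$.

Throughout, $k\ge3$ and $\alpha$ is below the satisfiability threshold $\alpha_{\rm s}(k)$ [PS16]. Thus $Z_G>0$ with high probability, and we condition on this event.

**Noise processes.** A *noise* is a Markov process $(y^t)$ on a standard Borel space, started from a bit $x$ and run from $t=1$ down to $t=0$. We require that $y^1$ determines $x$ and that $y^0$ is independent of $x$. For uniform $x$, let $\nu_t$ be the law of the posterior log-odds of the true value of $x$ given $y^t$. We require $t\mapsto\nu_t$ to be weakly continuous.

The noise acts independently on each coordinate. It may depend on $k$ and $\alpha$, but not on $G$. Since $y^t$ may carry a random label, i.i.d. weights and schedules are allowed. Examples are:

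- *Masking:* $\nu_t=(1-t)\delta_0+t\delta_\infty$.
- *Gaussian noise:* $\nu_t={\sf N}(s,2s)$, with $s=s(t)$ increasing from $0$ to $\infty$.
- *Weighted Gaussian noise:* each $\nu_t$ is a mixture of the laws ${\sf N}(s,2s)$, $s\in[0,\infty]$. This covers the diagonal weights of [BGKM26] when they are i.i.d. and independent of $G$.

**The sampler.** Fix a grid $0=t_0<\dots<t_L=1$. Draw $\boldsymbol y^0$ and make $L$ sweeps through the coordinates, each in a fresh random order. When sweep $\ell$ visits $i$, a denoiser proposes a law for $x_i$. The sampler draws a bit from this law, and then draws $y_i^{t_{\ell+1}}$ conditionally on that bit and on $y_i^{t_\ell}$. With exact posterior marginals, the output has law $\mu_G$.

**Local denoisers and success.** A denoiser is *$r$-local* if it sees only the step number and the constraints, current observations and noise levels within distance $r$ of $i$. Let $\Delta_G$ be the relative entropy of the exact trajectory with respect to the trajectory driven by the denoiser. This is the ELBO gap. The output law $\widehat\mu_G$ satisfies ${\sf KL}(\mu_G\|\widehat\mu_G)\le\Delta_G$. Set
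$$\mathcal E=\inf\ \limsup_{N\to\infty}\frac1N\,\mathbb E\,\Delta_G ,$$
where the infimum is over grids, radii $r$ and $r$-local denoisers. The noise *succeeds* if $\mathcal E=0$ and *fails* otherwise.

Success gives samplers with ${\sf KL}(\mu_G\|\widehat\mu_G)=o(N)$, the criterion of [HLM26a]. The denoiser can be taken to be the posterior marginal of the subformula in the ball, which on a tree is BP with uniform initialization.

**The tree recursion.** Define $a\boxplus b$ by $\tanh\frac{a\boxplus b}2=\tanh\frac a2\tanh\frac b2$. For laws, $*$ and $\boxplus$ denote the sum and the $\boxplus$ of independent variables. Given a law $H$, let $U(H)=H^{\boxplus(k-1)}$, and let $S(H)$ be the law of a sum of ${\sf Poisson}(d)$ independent draws from $U(H)$. With side information $\nu$, the law of a BP message evolves by
$$\mathcal T_\nu H=\nu*S(H).$$
Let $H^0(\nu)$ and $H^+(\nu)$ be the limits of this iteration from $\delta_0$ and from $\delta_\infty$. We say that *uniqueness* holds at $\nu$ if they agree.

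**Phase transitions.** As in [BGKM26], $\alpha_{\rm mask}$ and $\alpha_{\rm diff}$ are the suprema of the densities at which uniqueness holds for all erasure laws and all Gaussian laws, respectively. The threshold $\alpha_{\rm d}$ is the supremum of the densities at which $z=1-e^{-dz^{k-1}}$ has no root in $(0,1]$. It is known that $\alpha_{\rm mask}<\alpha_{\rm d}<\alpha_{\rm s}$ (see [CCK+25]), and that
$$k\alpha_{\rm mask}(k)=\Big(\frac{k-1}{k-2}\Big)^{k-2}\to e,\qquad k\alpha_{\rm d}(k)=(1+o_k(1))\log k .$$

## 3 Main results

### 3.1 Heavy-tailed bit flips are asymptotically the best noise

Fix an integer $p\ge2$. For $s=t/(1-t)$, consider the probability density
$$(1+e^a)\rho(a)\ \text{ on } a\ge0,\qquad \rho(a)=c_s\,p\,(s-a)_+^{p-1},\tag{3.1}$$
where $c_s$ is a normalizing constant. This family has monotone likelihood ratio, so its quantile function $a_s(\xi)$ increases with $s$.

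The *flip noise of order $p$* gives coordinate $i$ a visible label $\xi_i\sim{\sf Unif}[0,1]$. It flips the bit at a time-dependent rate, so that at time $t$ the bit is wrong with probability $1/(1+e^{a_s(\xi_i)})$. For large $s$, this probability is distributed approximately as $e^{-s}$ divided by a product of $p$ independent uniform variables.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $p$ and $k_0$ such that the following hold for $k\ge k_0$.*

*(a) If $k\alpha\le(1-\varepsilon)\sqrt{2e\log k}$, the flip noise of order $p$ has uniqueness at every time, and it succeeds.*

*(b) If $k\alpha\ge(1+\varepsilon)\sqrt{2e\log k}$, there is $c(k,\alpha)>0$ such that every noise has $\mathcal E\ge c(k,\alpha)$.*

The scale can be guessed as follows. Constraints become informative when about one observation in $k$ is wrong. Under masking or Gaussian noise, the wrong observations have log-odds of order one, and BP corrects them in a single avalanche. The flip noise spreads their log-odds over a range of length about $\log k$, the largest range possible at this error rate.

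Suppose now that constraints send messages of size $b$. Once $bd$ exceeds $\log k$, errors survive only at variables of unusually small degree, and doubling $b$ reduces their number by a factor $e^{-\Theta(d)}$. At a fixed point this number scales as $e^{-b}$. Avoiding an avalanche therefore requires $d\lesssim(\log k)/d$.

### 3.2 Masking is the worst noise; Gaussian noise gains a bounded factor

**Theorem 2.** *Let $k\ge3$.*

*(a) If $\alpha<\alpha_{\rm mask}(k)$, every noise has uniqueness at every time and succeeds. If $\alpha>\alpha_{\rm mask}(k)$, masking fails.*

*(b) There is $\alpha_1(k)>\alpha_{\rm mask}(k)$ such that, for $\alpha<\alpha_1(k)$, Gaussian noise has uniqueness at every time and succeeds.*

*(c) If $k\alpha\ge8$, every weighted Gaussian noise fails.*

*In particular, $\alpha_{\rm mask}(k)<\alpha_{\rm diff}(k)\le8/k$.*

The threshold of masking itself is known and is included for comparison. All the positive statements rest on Lemma A.2, which reduces uniqueness to a linear estimate at a single fixed point.

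## 4 Conclusion

For large $k$, local diffusion samplers on random XORSAT operate at three scales:

1. Masking and Gaussian noise reach $k\alpha=\Theta(1)$ (Theorem 2).
2. The best noise that ignores the formula reaches $k\alpha\sim\sqrt{2e\log k}$ (Theorem 1).
3. An ordering computed from the formula reaches $k\alpha\sim\log k$ [BGKM26].

Success here is measured by relative entropy per variable, and does not assert that the output satisfies every constraint. Failure concerns the ELBO, and is not a lower bound on the divergence of the output law alone. We have not optimized $k_0$, and the best noise for small $k$ remains unknown.

## References

- [BGKM26] A. Bhatt, M. Gupta, G. Kolossov, A. Montanari, *Generating from discrete distributions using diffusions: Insights from random constraint satisfaction problems*, arXiv:2603.20589.
- [CCK+25] A. Chatterjee, A. Coja-Oghlan, M. Kang, L. Krieg, M. Rolvien, G. Sorkin, *Belief propagation guided decimation on random k-XORSAT*, ICALP 2025.
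- [CW26] S. Chen, L. Wang, *Parallelism, critical windows, and separations among diffusion language models*, arXiv:2609.20539.
- [DH91] E. N. Dancer, P. Hess, *Stability of fixed points for order-preserving discrete-time dynamical systems*, J. Reine Angew. Math., 1991.
- [GDKZ24] D. Ghio, Y. Dandi, F. Krzakala, L. Zdeborová, *Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective*, PNAS, 2024.
- [HLM26a] B. Huang, R. Li, A. Montanari, *Point-to-set correlations and masked diffusions*, arXiv:2612.06473.
- [HLM26b] B. Huang, R. Li, A. Montanari, *Sampling from the antiferromagnetic Potts model via masked diffusions and belief propagation*, arXiv:2612.45123.
- [HMP24] B. Huang, A. Montanari, H. T. Pham, *Sampling from spherical spin glasses in total variation via algorithmic stochastic localization*, arXiv:2404.15651.
- [KYMP14] S. Kumar, A. Young, N. Macris, H. Pfister, *Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels*, IEEE Trans. Inf. Theory, 2014.
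- [MMRU09] C. Méasson, A. Montanari, T. Richardson, R. Urbanke, *The generalized area theorem and some of its consequences*, IEEE Trans. Inf. Theory, 2009.
- [Mon23] A. Montanari, *Sampling, diffusions, and stochastic localization*, arXiv:2305.10690.
- [MRS07] A. Montanari, F. Ricci-Tersenghi, G. Semerjian, *Solving constraint satisfaction problems through belief propagation-guided decimation*, Allerton 2007.
- [PS16] B. Pittel, G. Sorkin, *The satisfiability threshold for k-XORSAT*, Combin. Probab. Comput., 2016.
- [RS09] F. Ricci-Tersenghi, G. Semerjian, *On the cavity method for decimated random constraint satisfaction problems and the analysis of belief propagation guided decimation algorithms*, J. Stat. Mech., 2009.
- [RU08] T. Richardson, R. Urbanke, *Modern Coding Theory*, Cambridge, 2008.
- [YP22] Q. Yu, Y. Polyanskiy, *Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations*, arXiv:2211.15242.

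## A Details on the tree recursion

### A.1 Basic identities

We use the standard calculus of symmetric laws [RU08, Chapter 4], [KYMP14]. A law $A$ on $(-\infty,\infty]$ is *symmetric* if $A(-{\rm d}h)=e^{-h}A({\rm d}h)$ on $\mathbb R$. Each $\nu_t$ is symmetric. Symmetric laws form a compact convex set on which $*$ and $\boxplus$ are continuous.

Write $T_z=\tanh(z/2)$ and, for $h\sim A$,
$$q_m(A)=\mathbb ET_h^{2m},\qquad {\sf e}(A)=\mathbb E[1\wedge e^{-h}]=1-\mathbb E|T_h|,\qquad {\sf Ent}(A)=\mathbb E\log(1+e^{-h}).$$
The moments $q_m(A)$, $m\ge1$, determine $A$ and decrease to $A(\{\infty\})$. Both $q_m$ and $1-{\sf e}$ are multiplicative under $\boxplus$. Let $\gamma_m=1/(2m(2m-1))$, so that $\sum_m\gamma_m=\log2$. Then
$${\sf Ent}(A)=\sum_m\gamma_m(1-q_m(A)),\qquad {\sf Ent}(A*B)=\sum_m\gamma_m(1-q_m(A))(1-q_m(B)).\tag{A.1}$$
The second formula restates the duality rule ${\sf Ent}(A*B)+{\sf Ent}(A\boxplus B)={\sf Ent}(A)+{\sf Ent}(B)$.

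The degradation order $A\preceq B$ means that
$$\Gamma_{A,B}(z):=\mathbb E_A[1\wedge e^{z-h}]-\mathbb E_B[1\wedge e^{z-h}]\ge0\quad\text{for all }z.$$
It is preserved by $*$, $\boxplus$, mixtures and limits, and it holds if $|h|$ is stochastically larger under $B$. Hence $\mathcal T_\nu H$ is increasing in $\nu$ and $H$, and $H^0,H^+$ are the least and greatest fixed points.

Directly from the definition, $\Gamma_{A,B}(-z)=e^{-z}\Gamma_{A,B}(z)$ and $\Gamma_{A*C,B*C}=C*\Gamma_{A,B}$. Since $(\partial_h^2+\partial_h)(1\wedge e^{z-h})=-\delta_z$, every even $\varphi\in C^2[-1,1]$ satisfies
$$\mathbb E_B\varphi(T_h)-\mathbb E_A\varphi(T_h)=\frac14\int\varphi''(T_z)(1-T_z^2)^2\,\Gamma_{A,B}(z)\,{\rm d}z.\tag{A.2}$$
The first-derivative term drops out because $(1-T_z)\Gamma_{A,B}(z)$ is even. In particular, each $q_m$ is increasing for $\preceq$.

Let $A\preceq B$ and $v\sim V$. Applying (A.2) to $\varphi(T_v\,\cdot)$ gives, for every even $\phi\ge0$,
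$$\int\phi\,\Gamma_{A\boxplus V,B\boxplus V}=\int\mathbb E\big[\phi(z\boxplus v)\chi(z,v)^2\big]\,\Gamma_{A,B}(z)\,{\rm d}z,\tag{A.3}$$
where
$$\chi(z,v)=|\partial_z(z\boxplus v)|=\frac{\sinh|v|}{\cosh z+\cosh v}=\frac{\sinh|z\boxplus v|}{\sinh|z|}.$$

Differentiating along the segments $[U(A),U(B)]$ and $[A,B]$ gives
$$\mathcal TB-\mathcal TA=d\,\bar H*(U(B)-U(A)),\qquad U(B)-U(A)=(k-1)\,\bar V\boxplus(B-A).\tag{A.4}$$
Here $\bar H$ is $\nu$ convolved with an average of compound Poisson laws, and $\mathcal TA\preceq\bar H\preceq\mathcal TB$. The law $\bar V$ is the average of $X^{\boxplus(k-2)}$ over $X$ in the segment $[A,B]$. By (A.1),
$${\sf Ent}(\mathcal TA)-{\sf Ent}(\mathcal TB)=d\sum_m\gamma_m(1-q_m(\bar H))\big(q_m(B)^{k-1}-q_m(A)^{k-1}\big).\tag{A.5}$$

**Lemma A.1.** *Let $u=h_1\boxplus\dots\boxplus h_n$ with $h_i$ i.i.d. and symmetric. Let $z>0$, $0<\omega\le n\,\mathbb P(h_1\le-z)$ and $\xi\in(0,1)$. Then*
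$$\mathbb P\Big(e^{|u|}>1+\frac1{(1-\xi)\omega}\Big)\le\exp(-\xi^2\omega e^z/2).$$

*Proof.* Let $R=\sum_ie^{-h_i}\mathbf 1\{h_i\ge z\}$. Its summands lie in $[0,e^{-z}]$, and $\mathbb ER\ge\omega$ by symmetry. Also $\operatorname{atanh}e^{-|u|}=\sum_i\operatorname{atanh}e^{-|h_i|}\ge R$, so $e^{|u|}\le\coth R\le1+1/R$. Apply Chernoff's bound to $R$. ∎

### A.2 Two fixed points force a non-contracting direction

The next lemma uses an order-interval argument in the spirit of [DH91]. Put
$$g(q)=d(k-1)q^{k-2}(1-q).$$
On $[0,1]$ this function has a unique maximizer, and its maximum is $\alpha/\alpha_{\rm mask}$.

**Lemma A.2.** *Suppose $H^0\ne H^+$. There are a fixed point $H$ and laws $H^0\preceq A_n\prec B_n\preceq H^+$, both converging to $H$, such that*
$$\mathcal TB_n-\mathcal TA_n=\lambda_n(B_n-A_n),\qquad\lambda_n\ge1.\tag{A.6}$$
*Let $(w_{n,m})_m$ be the probability vector proportional to $\gamma_m(q_m(B_n)-q_m(A_n))$. If $H^0$ and $H^+$ have the same mass at $\infty$, then*
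$$\liminf_n\sum_mw_{n,m}\,g(q_m(H))\ge1.\tag{A.7}$$

*Proof.* The functional $I=\sum_m\gamma_mq_m$ is continuous, affine and strictly increasing. Fix $\epsilon>0$. We find $A\prec B$ satisfying (A.6), one of them a fixed point, with $I(B)-I(A)\le2\epsilon$.

Start with the fixed points $P=H^0$ and $Q=H^+$. If $I(Q)-I(P)\le2\epsilon$, take this pair. Otherwise let $\mathcal I=[I(P)+\epsilon,I(Q)-\epsilon]$. For $P\preceq X\preceq Q$ and $a\in\mathcal I$, let $\Pi_aX$ be the point with $I=a$ on the broken line from $P$ through $X$ to $Q$. It is continuous in $(X,a)$. By Schauder's theorem, the map
$$(X,a)\mapsto\big(\Pi_a\mathcal TX,\ {\rm proj}_{\mathcal I}(2a-I(\mathcal TX))\big)$$
has a fixed point $(X,a)$. There are three cases.

- If $I(\mathcal TX)>a$, then $a=I(P)+\epsilon$ and $X$ lies on the segment from $P$ to $\mathcal TX$. Take $(A,B)=(P,X)$.
- If $I(\mathcal TX)<a$, take $(A,B)=(X,Q)$, by the same reasoning.
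- If $I(\mathcal TX)=a$, then $X=\mathcal TX$. Replace $Q$ by $X$ and start again.

The last case lowers $I(Q)$ by at least $\epsilon$, so it occurs finitely often. Letting $\epsilon\to0$ along a subsequence proves the first claim.

Under the extra hypothesis, $q_m(H^+)-q_m(H^0)\to0$ as $m\to\infty$. The laws $A_n,B_n,\bar H_n$ lie between $H^0$ and $H^+$ and converge to $H$, so their moments converge uniformly in $m$. Dividing (A.5) by $I(B_n)-I(A_n)$ gives $\lambda_n=\sum_mw_{n,m}g(q_m(H))+o_n(1)$. ∎

## B From the recursion to the sampler

The argument combines the chain rule, as in [HLM26a], with the area theorem and the potential functional of coding theory [MMRU09, KYMP14].

**Proposition B.1.** *(a) If uniqueness holds at every $\nu_t$, the noise succeeds.*

*(b) Let $\beta$ be a continuous function on symmetric laws, with $\beta(\delta_\infty)\le\beta_-<\beta_+<\beta(\delta_0)$. Suppose that every convex combination $\nu$ of the laws $\nu_t$ satisfies one of the following:*

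*(i) $\beta(H^0(\nu))>\beta_+$;*

*(ii) for all $H$, $\beta(H)\le\beta_+$ implies $\beta(\mathcal T_\nu H)\le\beta_-$.*

*Then $\mathcal E\ge c>0$, where $c$ depends only on $k,\alpha,\beta,\beta_\pm$. For masking, it suffices to check (ii) on erasure laws $H$.*

*Proof.* Consider a step that produces a new observation $y_i'$. Let $\mathcal B$ be the local information, and let $\mathcal F$ consist of $G$ and the whole history. Given $x_i$ and the current $y_i$, the variable $y_i'$ is independent of $\mathcal F$. Hence the best local denoiser is $\mathbb P(x_i\in\cdot\,|\mathcal B)$, and its contribution to $\mathbb E\Delta_G$ is the mutual information
$${\rm I}(y_i';\mathcal F|\mathcal B)={\rm I}(x_i;y_i'|\mathcal B)-{\rm I}(x_i;y_i'|\mathcal F).$$
By the chain rule, the subtracted terms sum to $\mathbb E\log Z_G$.

Given its hypergraph, the unconditioned formula is satisfiable with probability $2^{{\rm rank}-M}$. So the constraints are linearly independent with high probability, and $\mathbb E\log Z_G=N(1-\alpha)\log2+o(N)$.

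It also follows that $(G,\boldsymbol x)$ is within $o(1)$ in total variation of the planted model, where $\boldsymbol x$ is uniform and determines the signs. We may therefore compute conditional entropies of $x_i$ in the planted model. There the best local denoiser is the posterior marginal of the subformula in the ball. This denoiser is also asymptotically optimal in the original model, because the planted density $2^{M-{\rm rank}}$ is at least one on satisfiable formulas.

The ball converges to a Poisson tree, on which BP messages multiplied by the true spins follow the tree recursion. At fraction $\tau$ of sweep $\ell$, the other coordinates have side information $\nu_{\ell,\tau}=(1-\tau)\nu_{t_\ell}+\tau\nu_{t_{\ell+1}}$. For $\bullet\in\{0,+\}$ define
$$\mathcal A^\bullet=\sum_{\ell,m}\gamma_m\big(q_m(\nu_{t_{\ell+1}})-q_m(\nu_{t_\ell})\big)\int_0^1\Big(1-q_m\big(S(H^\bullet(\nu_{\ell,\tau}))\big)\Big){\rm d}\tau.$$
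Let $N\to\infty$ and then $r\to\infty$. By (A.1), the optimal gap per variable for this grid is $\mathcal A^0-(1-\alpha)\log2$.

(a) Revealing all variables at distance at least $r$ can only decrease ${\rm I}(x_i;y_i'|\mathcal F)$. Thus $(1-\alpha)\log2\ge\mathcal A^+$, and the gap is at most
$$\sum_m\gamma_m\sup_{\ell,\tau}\big[q_m(S(H^+(\nu_{\ell,\tau})))-q_m(S(H^0(\nu_{\ell,\tau})))\big].$$
As a function of $\nu$, the bracket is a decreasing limit of continuous functions, hence upper semicontinuous. It vanishes on the compact path $\{\nu_t\}$. Each supremum therefore tends to zero with the mesh, and dominated convergence applies.

(b) Define
$$\Phi_\nu(H)={\sf Ent}(\mathcal T_\nu H)+d\sum_m\gamma_m\Big(q_m(H)^{k-1}-\frac{k-1}kq_m(H)^k\Big).$$
If $H\preceq H'=\mathcal T_\nu H$, then (A.5) and $\bar H\succeq H'$ give
$$\Phi_\nu(H')-\Phi_\nu(H)\ge d(k-1)\sum_m\gamma_m\int_{q_m(H)}^{q_m(H')}(q_m(H')-z)z^{k-2}\,{\rm d}z.\tag{B.1}$$
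The right side is continuous in $(H,H')$ and positive unless $H=H'$. By compactness, it is at least some $c>0$ whenever $\beta(H)-\beta(H')\ge(\beta_+-\beta_-)/2$.

Subdivide the polygonal path $(\nu_{\ell,\tau})$ at points $\nu^0=\delta_0,\nu^1,\dots,\nu^n=\delta_\infty$, and set $H_j=H^0(\nu^j)$. The corresponding left Riemann sum for $\mathcal A^0$ is
$$\sum_j\big[\Phi_{\nu^j}(H_j)-\Phi_{\nu^{j+1}}(H_j)\big]=(1-\alpha)\log2+\sum_j\big[\Phi_{\nu^{j+1}}(H_{j+1})-\Phi_{\nu^{j+1}}(H_j)\big].$$
The iterates of $\mathcal T_{\nu^{j+1}}$ from $H_j$ increase to $H_{j+1}$. By (B.1), every bracket on the right is nonnegative.

Take the first $j$ with $\beta(H_{j+1})\le\beta_+$. Then $\nu^{j+1}$ satisfies (ii), so $\beta(H_{j+1})\le\beta_-$. Along the iteration, $\beta$ therefore passes from above $\beta_+$ to at most $\beta_-$ within two steps. One of these steps gains at least $c$. The Riemann sums converge because the integrands are monotone. Hence $\mathcal A^0\ge(1-\alpha)\log2+c$ for every grid. For masking, all the iterates used here are erasure laws. ∎

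## C Proofs

### C.1 Proof of Theorem 1(a)

Write $K=\log k$, fix $p\ge2$, and let $d\le\sqrt{2eK}$. Suppose uniqueness fails for the flip noise at some $s\in(0,\infty)$. We show that
$$\kappa_p\,d^2\ge(1-o(1))K,\qquad\kappa_p:=\max_{0\le\zeta\le1}p\zeta(1-\zeta)^{2p-2}.\tag{C.1}$$
Here $o(1)$ refers to $k\to\infty$, uniformly in $s$ and $d$, and constants depend only on $p$. Since $\kappa_p\to1/(2e)$ as $p\to\infty$, this proves uniqueness for $0<s<\infty$ in the stated range. Uniqueness is trivial at $s=\infty$, and holds at $s=0$ because $\alpha<\alpha_{\rm d}$. Proposition B.1(a) then gives success.

**Step 1: a non-contracting fixed point.** Let $u\sim U(H^+)$. Its magnitude is at most that of each of its $k-1$ inputs. An input with no constraints below it has magnitude at most $s$. If none of the last $k-2$ inputs is of this kind, we bound $|u|$ by the first input. For every $n$ this gives
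$$\mathbb E[|u|\wedge n]\le s+d(1-e^{-d})^{k-2}\,\mathbb E[|u|\wedge n].$$
The coefficient is at most $1/2$, so $\mathbb E|u|\le2s$. In particular, no fixed point has mass at $\infty$.

Take $H,A_n,B_n$ from Lemma A.2. From now on let $h\sim H$, $u\sim U(H)$, $v\sim H^{\boxplus(k-2)}$ and $S\sim S(H)$ be independent.

The function $\Gamma_{U(A_n),U(B_n)}$ has positive integral, bounded by $\int\Gamma_{\delta_0,U(H^+)}\le2s$. Normalize it to a symmetric probability law $\pi_n$. By (A.3), (A.4) and (A.6), every bounded even Lipschitz $\phi\ge0$ satisfies
$$\int\phi\,{\rm d}\pi_n\le dk\int\mathbb E\big[\phi((h+w)\boxplus v)\,\chi(h+w,v)^2\big]\pi_n({\rm d}w)+o_n(1).\tag{C.2}$$
Here we replaced $\bar H_n,\bar V_n$ by their limits. The error is uniform in $w$ because $\phi(z\boxplus v)\chi(z,v)^2$ is bounded and Lipschitz on $\mathbb R^2$. We will use two test functions, neither depending on $n$. Fix $\pi=\pi_n$ with error at most $1/k$ for both.

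We have $g(q)\le d\omega e^{-\omega/2}$ for $\omega=k(1-q)$. So (A.7) forces $k(1-q_1(H))\le2\log K$. Since $1-q_1(H)\ge{\sf e}(H)=2\mathbb P(h<0)$ and $\mathbb P(h<0)\ge e^{-d-s}/2$, we obtain
$$k\,\mathbb P(h<0)\le\log K,\qquad s\ge K-O(\sqrt K).\tag{C.3}$$

**Step 2: the law of the wrong messages.** Extend $\rho$ to $\mathbb R$ by the formula in (3.1), and define the nonincreasing functions
$$f(z)=\mathbb E\rho(z+S),\qquad F(z)=\int_z^\infty f=c_s\,\mathbb E(s-z-S)_+^p .$$
The normalization in (3.1) gives $c_s\ge e^{-s}/(2\,p!)$. The event $S=0$ gives $F(z)\ge c_se^{-d}(s-z)_+^p$.

The density of $\nu$ is $\nu(w)=\rho(|w|)\max(1,e^w)\le e^w\rho(w)+\rho(-w)$. By the symmetry of $S$, the density of $h$ satisfies
$$H(z)\le e^zf(z)+f(-z).\tag{C.4}$$
In the other direction, $\nu(-w)\ge\rho(w)$ for $w\ge-s/2$. This is an equality for $w\ge0$, and for $w=-a<0$ it follows from $((s+a)/(s-a))^{p-1}\le e^{4pa/s}\le e^a$. Using $\mathbb P(S\le w)\le e^w$, we get for $0\le z\le s-1$
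$$\mathbb P(h\le-z)\ge F(z)-\int_{-\infty}^{-s/2}\rho(w)e^w\,{\rm d}w\ge(1-o(1))F(z).\tag{C.5}$$
In particular, $kF(0)\le2\log K$.

The size-bias identity for compound Poisson sums gives $\mathbb E[S\rho(z+S)]=d\,\mathbb E[uf(z+u)]$. Combining it with $(s-z)\rho(z)=p\int_z^\infty\rho$ yields the key identity
$$(s-z)f(z)=pF(z)+d\,\mathbb E[uf(z+u)].\tag{C.6}$$
By monotonicity, $uf(z+u)\le F(z)$ for all real $u$. Hence
$$f\le\vartheta F\ \text{ on }(-\infty,s-K/2],\qquad\vartheta=2(p+d)/K.\tag{C.7}$$
Note that $\vartheta=O(K^{-1/2})$ and $d\vartheta=O(1)$.

**Step 3: the size of the messages from constraints.** Put $b_0=\frac1{10}\log K$. Let $b$ be the least $z\ge b_0$ with $ke^zF(z)\ge1$, and let $D=ke^bF(b)$.

The function $ke^zF(z)$ increases on $(-\infty,s-K/2]$ and exceeds $1$ at $z=s-K+d$. With (C.3), this gives $s-b\ge K-O(\sqrt K)$. If $b>b_0$ then $D=1$. If $b=b_0$ then $D\le2K^{1/10}\log K$.

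Apply Lemma A.1 with $z=b+4\log K$ and $\xi=1/K$. By (C.5) and (C.7), we may take $\omega=(1-o(1))e^{-b}$. Thus, for some $b_+=b+o(1)$,
$$\mathbb P(|u|>b_+)\le\mathbb P(|v|>b_+)\le k^{-3}.\tag{C.8}$$

**Step 4: the linear estimate.** Let $\sigma(z)=1/(1+e^{-z})$ and
$$J_a(w)=dk\int\sigma(a-|z|)^2(1+e^z)f(z+w)\,{\rm d}z .$$
By (C.4) and the symmetry of $\pi$,
$$dk\int\mathbb E\,\sigma(a-|h+w|)^2\,\pi({\rm d}w)\le\int J_a\,{\rm d}\pi .$$
The first formula for $\chi$ gives $\chi(z,v)\le\sigma(|v|-|z|)$. So (C.2) with $\phi=1$, together with (C.8), yields
$$1\le\int J_{b_+}\,{\rm d}\pi+o(1).\tag{C.9}$$

Write $w_-=\max(-w,0)$. Monotonicity of $f$ and the bound $f\le\vartheta F$ on $(-\infty,b]$ imply
$$f(z+w)\le\vartheta F(b)\,e^{\vartheta(b-z)_++\vartheta w_-}.\tag{C.10}$$
Integrating separately over $z<0$, $0\le z\le a$ and $z>a$, we find
$$J_a(w)\le C\,d\vartheta D\,e^{-(b-a)/2}e^{w_-/2},\qquad0\le a\le b+1.\tag{C.11}$$
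Also $\int e^{w_-/2}{\rm d}\pi\le2$ by symmetry.

Suppose $b=b_0$. By (C.8), $\mathbb E[uf(z+u)]\le b_+f(z)+k^{-3}F(z)$, and $db_+=o(K)$. So (C.6) shows that $f\le\vartheta F$ holds on $(-\infty,b]$ with a constant $\vartheta=O(1/K)$. With this constant $d\vartheta D=o(1)$, and (C.11) contradicts (C.9). Therefore $b>b_0$ and $D=1$.

Let $y=(1-b_0^{-1/2})b$, so that $y/b\to1$ and $b-y\to\infty$. Apply (C.2) to a test function with $\mathbf 1_{[-y,y]}\le\phi\le\mathbf 1_{[-y-1,y+1]}$. The second formula for $\chi$ gives $\phi(z\boxplus v)\chi(z,v)^2\le4\sigma(y+1-|z|)^2$. By (C.11), $\pi([-y,y])=o(1)$. Consequently
$$\int_{w<y}e^{w_-/2}\,{\rm d}\pi\le2\pi([-y,y])+e^{-y/2}=o(1).$$

We now split the double integral in (C.9) into three parts.

- The part $w<y$ is $o(1)$, by the last display and (C.11).
- The part $w\ge y$, $z<y$ is at most $Ce^{-b}(e^{y+\vartheta(b-y)}+be^{2\vartheta b})=o(1)$, by (C.10).
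- On the rest, $f(z+w)\le f(2y)$, and $\int_0^\infty\sigma(b_+-z)^2(1+e^z)\,{\rm d}z=(1+o(1))e^b$.

Since $ke^b=1/F(b)$, we conclude that
$$Q:=\frac{d\,f(2y)}{F(b)}\ge1-o(1).\tag{C.12}$$

**Step 5: the constant.** By (C.4) and (C.7), $\mathbb P(h<0)\le2F(0)\le2e^{\vartheta b}F(b)$. Hence
$$\mathbb P(|u|<y)\le e^y\,{\sf e}(U(H))\le2ke^y\,\mathbb P(h<0)\le4e^{y-b+\vartheta b}=o(1).$$
Together with (C.8), this gives
$$\mathbb E[uf(b+u)]\le b_+f(2y)+o(b)f(b)+k^{-3}F(b).$$
Insert this in (C.6) at $z=b$, and use $d\,f(b)/F(b)=O(1)$ and (C.12). The result is
$$\frac{f(b)}{F(b)}\le(1+o(1))\frac{bQ}K.\tag{C.13}$$

The definition of $\kappa_p$ gives $\ell\rho(z+\ell)^2\le\kappa_p\,\rho(z)\int_z^\infty\rho$ for all $z$ and all $\ell>0$. Take $z=b+S$ and $\ell=2y-b=(1-o(1))b$. By Cauchy–Schwarz, $\ell f(2y)^2\le\kappa_pf(b)F(b)$. With (C.13),
$$Q^2\le\frac{\kappa_pd^2}{\ell}\cdot\frac{f(b)}{F(b)}\le(1+o(1))\frac{\kappa_pd^2}K\,Q .$$
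Now (C.12) gives (C.1). ∎

### C.2 Proof of Theorem 1(b)

We verify the alternative in Proposition B.1(b) for every symmetric $\nu$. All estimates are uniform in $\nu$ and in $d\ge(1+\varepsilon)\sqrt{2eK}$. Put
$$\eta=e^{-1/2},\qquad\theta=\frac1{\eta d},\qquad\psi(\zeta)=e^{-\zeta}+\eta\zeta-\tfrac32\eta .$$
The function $\psi$ decreases strictly on $[0,1/2]$, and $\psi(1/2)=0$. Define $\zeta_0\in(0,1/2)$ by $\zeta_0e^{-\zeta_0}=\eta/(2+2\varepsilon)$, and let $\delta=\psi(\zeta_0)/3>0$. With $u\sim U(H)$, set
$$\beta(H)=\mathbb Ee^{-\theta u},\qquad\beta_-=\eta,\qquad\beta_+=\eta+\delta/4 .$$
This $\beta$ is continuous. It is nonincreasing for $\preceq$, because $e^{-\theta u}=\theta(1-\theta)\int e^{-\theta z}(1\wedge e^{z-u})\,{\rm d}z$. For $h_0\sim\nu$, compare
$$W=k\,\mathbb Ee^{-(1-\theta)|h_0|}\qquad\text{with}\qquad W_*=e^{d(\psi(0)-\delta)}\ge e^{2\delta d}.$$

**If $W\le W_*$, then (ii) holds.** Let $\beta(H)\le\beta_+$ and $S\sim S(H)$. By symmetry, $\mathbb Ee^{-(1-\theta)S}=\mathbb Ee^{-\theta S}=e^{-d(1-\beta(H))}$. Bound $1\wedge e^{-h_0-S}$ by $e^{-(1-\theta)(h_0+S)}$ when $h_0\ge0$, and by $e^{-\theta(h_0+S)}$ otherwise. The symmetry of $\nu$ then gives
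$${\sf e}':={\sf e}(U(\mathcal TH))\le k\,{\sf e}(\mathcal TH)\le2We^{-d(1-\beta_+)}\le2e^{-d(\eta/2+3\delta/4)}.$$
For $u'\sim U(\mathcal TH)$, symmetry and Jensen's inequality give
$$\beta(\mathcal TH)=\mathbb E[e^{-\theta u'};u'\ge0]+\mathbb E[e^{-(1-\theta)u'};u'>0]\le({\sf e}')^\theta+({\sf e}')^{1-\theta}.$$
The right side is at most $\eta e^{-3\delta/(4\eta)}+o(1)\le\beta_-$.

**If $W>W_*$, then (i) holds.** Values $|h_0|>K/(1-\theta)$ contribute at most $1$ to $W$. Cut the remaining range into unit intervals. We find an integer $1\le a\le(1+o(1))K$ such that $P_a=\mathbb P(|h_0|\le a)$ satisfies
$$kP_ae^{-a}\ge W_*e^{-\theta a-o(d)}.$$
By monotonicity, we may replace $\nu$ by the more informative law under which $|h_0|=a$ with probability $P_a$ and $h_0=\infty$ otherwise.

We have $\theta a/d\le(1+o(1))\eta/(2(1+\varepsilon)^2)$. So there is $\zeta\in(0,\zeta_0]$ with $\zeta e^{-\zeta}=\theta a/d$. Put $b=\zeta/\theta=\eta\zeta d$. Then $a/b=de^{-\zeta}$ and $b\ge1/d$. We claim that the recursion preserves the property
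$$\mathbb P(|u|\le b)\ge1-1/d.\tag{C.14}$$

Assume (C.14) for $H$, and let $h\sim\mathcal TH$ and $j=\lfloor a/b\rfloor-1$. We have $h\le-b$ whenever $h_0=-a$ and there are exactly $j$ incoming messages, all of magnitude at most $b$. By Stirling's formula,
$$\mathbb P({\sf Poisson}(d)=j)=\exp\big(-d(1-e^{-\zeta})+\theta a-o(d)\big).$$
Since $(1-1/d)^j\ge1/4$, it follows that
$$(k-1)e^b\,\mathbb P(h\le-b)\ge\exp\big(d(\psi(\zeta)-\delta)-o(d)\big)\ge e^{\delta d}.$$
Apply Lemma A.1 with $z=b$, $\omega=e^{\delta d-b}$ and $\xi=1/2$. The next message satisfies $e^{|u'|}\le1+2e^{b-\delta d}\le e^b$, except with probability $\exp(-e^{\delta d}/8)\le1/d$. This proves the claim.

Property (C.14) holds for $H=\delta_0$ and passes to weak limits. Since $e^{-\zeta_0}\ge\eta+3\delta$,
$$\beta(H^0)\ge(1-1/d)e^{-\zeta_0}>\beta_+ .$$
Proposition B.1(b) completes the proof. ∎

### C.3 Proof of Theorem 2

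**(a)** The mass $z$ that a fixed point puts at $\infty$ solves
$$1-z=(1-\nu(\{\infty\}))\,e^{-dz^{k-1}}.\tag{C.15}$$
Let $t(z)=1-(1-z)e^{dz^{k-1}}$, whose derivative has the sign of $1-g(z)$. If $\alpha<\alpha_{\rm mask}$, then $\max g<1$, so (C.15) has only one solution. Non-uniqueness would then give (A.7), which is impossible. Proposition B.1(a) gives success.

If $\alpha>\alpha_{\rm mask}$, then $t(\cdot)$ decreases strictly on some $[z_0,z_1]\subset(0,1)$. For masking, the recursion on erasure laws is $z\mapsto1-(1-t)e^{-dz^{k-1}}$. If $t\le t(z_0)$, its least fixed point is at most $z_0$. Otherwise it maps every $z\ge z_1$ above
$$z_2=1-(1-t(z_0))e^{-dz_1^{k-1}}>z_1 .$$
Apply Proposition B.1(b) with $\beta=1-q_1$, $\beta_+=1-z_1$ and $\beta_-=1-z_2$.

**(b)** If the claim is false, uniqueness fails at densities $\alpha_j\to\alpha_{\rm mask}$ and laws $\nu={\sf N}(s_j,2s_j)$ with $s_j<\infty$. We may assume $\alpha_j<\alpha_{\rm d}$. By (C.15), no fixed point then has mass at $\infty$.

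First, the $s_j$ are bounded. The functional ${\sf b}(A)=\mathbb Ee^{-h/2}=\mathbb E(1-T_h^2)^{1/2}$ is multiplicative under $*$, and $1-{\sf b}$ is a combination of the $q_m$ with positive coefficients. So (A.4) gives
$$0<{\sf b}(H^0)-{\sf b}(H^+)\le d(k-1)\,{\sf b}(\nu)\,\big({\sf b}(H^0)-{\sf b}(H^+)\big),$$
and ${\sf b}(\nu)=e^{-s_j/4}$.

Let $H_j$ be the fixed point from Lemma A.2. Along a subsequence, $s_j\to s_*$ and $H_j\to H_*$, where $H_*$ is a fixed point for $(\alpha_{\rm mask},s_*)$. If $s_*=0$, then $H_*=\delta_0$ because $\alpha_{\rm mask}<\alpha_{\rm d}$. Then $q_1(H_j)\to0$, which contradicts (A.7).

So $s_*>0$ and $H_*$ has a density. Hence $q_1(H_*)>q_2(H_*)$ and $q_m(H_*)\to0$. Since $g$ has a unique maximizer, there are $c>0$ and $m_0$ such that, for large $j$,
$$\min_{m=1,2}g(q_m(H_j))\le1-c,\qquad\sup_{m>m_0}g(q_m(H_j))\le\tfrac12 .$$

By (A.2), $w_{n,m}$ is proportional to $\int T_z^{2m-2}(1-T_z^2)^2\Gamma_{A_n,B_n}(z)\,{\rm d}z$, so it is nonincreasing in $m$. By (A.4) and (A.6), $\Gamma_{A_n,B_n}$ is a positive mixture of Gaussian densities of variance $2s_j$. For a Gaussian $Z$ of this variance, the ratio
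$$\mathbb E[T_Z^2(1-T_Z^2)^2]\big/\mathbb E[(1-T_Z^2)^2]$$
is positive and continuous in the parameters. It tends to $1$ as $|\mathbb EZ|\to\infty$, uniformly for $s_j$ near $s_*$. Thus $w_{n,2}\ge c'w_{n,1}$, with $c'>0$ independent of $n$ and of large $j$.

Now either $\sum_{m>m_0}w_{n,m}\ge1/2$, or $w_{n,1}\ge w_{n,2}\ge c'/(2m_0)$. In both cases a fixed positive weight falls on indices where $g$ is bounded away from $1$ from below. Since $\max g=\alpha_j/\alpha_{\rm mask}\to1$, this contradicts (A.7). Success follows from Proposition B.1(a).

**(c)** For $\nu={\sf N}(s,2s)$, the measure $e^{-h/2}\nu({\rm d}h)$ is a multiple of a centered Gaussian. A convolution of even unimodal functions is largest at zero, so
$$\mathbb E[1\wedge e^{-h_0-z}]=e^{-z/2}\int e^{-|h+z|/2}e^{-h/2}\nu({\rm d}h)\le e^{-z/2}\,{\sf e}(\nu).$$
This extends to mixtures over $s\in[0,\infty]$. We also have $1\wedge e^{-a-b}\ge(1\wedge e^{-a})(1\wedge e^{-b})$ and ${\sf b}\le\sqrt{2{\sf e}}$. For $\beta(H)={\sf e}(U(H))=1-(1-{\sf e}(H))^{k-1}$, these facts give
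$${\sf e}(\nu)\,e^{-d(1-\beta(H))}\le{\sf e}(\mathcal TH)\le{\sf e}(\nu)\,e^{-d(1-\sqrt{2\beta(H)})}.$$

If $(k-1){\sf e}(\nu)\ge e\log d$, the lower bound shows that $\beta\ge1-1/d$ is preserved. Hence $\beta(H^0)\ge7/8$. Otherwise, the upper bound shows that $\beta(H)\le1/8$ implies
$$\beta(\mathcal TH)\le e^{1-d/2}\log d\le1/9\qquad(d\ge8).$$
Proposition B.1(b) applies with $\beta_+=1/8$ and $\beta_-=1/9$.

Finally, (b) gives $\alpha_{\rm diff}>\alpha_{\rm mask}$. By (c) and Proposition B.1(a), uniqueness fails at some Gaussian law when $8/k\le\alpha<\alpha_{\rm s}$. For $\alpha\ge\alpha_{\rm s}>\alpha_{\rm d}$ it already fails at $\nu=\delta_0$. Hence $\alpha_{\rm diff}\le8/k$. ∎
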